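# Approximate Learning of Bayesian Networks with Precedence Constraints Is Fixed-Parameter Tractable in the Path Cover Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

When prior knowledge is given as a partial order on the variables, an optimal Bayesian network can be found by dynamic programming over the ideals of the order. With $n$ variables and path cover number $w$, there can be about $(n/w)^w$ ideals. We show that an arbitrarily small loss in accuracy removes $w$ from the exponent of $n$. Assume that polynomially many local scores are non-zero and that empty parent sets have positive scores. Our deterministic algorithm runs in time $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$, satisfies all the constraints, and attains a $1-\varepsilon$ fraction of the best possible gain in log-score over the empty network. It needs no bound on the in-degree. In the same time, we approximate the logarithm of the total score $Z$ of the valid structures, measured relative to the empty network, within an additive error of $\varepsilon(n+\log Z)$. We also construct a sampler whose Kullback–Leibler divergence from the posterior obeys this bound. The results follow from a general algorithm that finds nearly cheapest interleavings of $w$ chains while examining an almost linear number of states for fixed $w$ and $\varepsilon$.

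## 1 INTRODUCTION

Score-based learning of a Bayesian network asks for a directed acyclic graph (DAG) that maximizes a product of node-wise scores. The task is NP-hard (Chickering, 1995), and the standard exact algorithm has one state for every subset of the $n$ nodes (Silander and Myllymäki, 2006). Often an expert can tell that some variables come before others. Such *precedence constraints* form a partial order, and only its downward closed sets, or *ideals*, are then needed as states (Steiner, 1990; Parviainen and Koivisto, 2013).

Harviainen and Parviainen (2025) measured the strength of the constraints by their *path cover number* $w$. This number is small if, for example, the variables come from a few processes whose internal orders are known but whose relative timing is not. They solved optimization in time $n^{w+O(1)}$, and weighted counting and sampling in time $n^{3w+O(1)}$. They also pointed to two obstacles: they conjectured the problems to be W[1]-hard in $w$, and they expected running times sublinear in the number of ideals to be difficult to reach. It thus seems that every additional process must cost another factor of $n$.

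In this paper, we show that this cost is a price of exactness. Suppose that the empty parent sets have positive scores, and scale the scores so that the empty DAG has score 1. For every $\varepsilon>0$, we find a DAG that satisfies all the constraints and whose log-score is at least $1-\varepsilon$ times the optimum. With polynomially many non-zero local scores, the running time is $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$. For fixed $w$, $\varepsilon$, and $\alpha>0$, the algorithm looks up a best parent set only $O(n^{1+\alpha})$ times, although the order may have $\Theta(n^w)$ ideals. We obtain corresponding guarantees, on the logarithmic scale, for counting and sampling. Table 1 lists the results.

Table 1: Learning with precedence constraints of path cover number $w$ and polynomially many non-zero local scores. The exact bounds are due to Harviainen and Parviainen (2025). The approximations assume that $s_v(\emptyset)=1$ for all nodes $v$. Here $Z$ is the total score of the valid DAGs and $\mu$ is the posterior.

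| Problem | Exact time | Approximation time | Guarantee |
|---|---|---|---|
| DAG optimization | $n^{w+O(1)}$ | $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$ (Thm. 7) | $\log s(G)\ge(1-\varepsilon)\log s(G^*)$ |
| DAG counting | $n^{3w+O(1)}$ | $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$ (Thm. 9) | $0\le\log (Z/Z')\le\varepsilon(n+\log Z)$ |
| DAG sampling | $n^{3w+O(1)}$ | $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$ (Thm. 10) | $\mathrm{KL}(\mu'\,\Vert\,\mu)\le\varepsilon(n+\log Z)$ |

Approximating the log-score under this normalization is an established goal. Without constraints, Ziegler (2008) achieved in polynomial time a ratio that deteriorates with the in-degree bound, and Kundu et al. (2024) traded the ratio against exponential time. Harviainen et al. (2026) studied the same objective for polytrees. We know of no earlier algorithm whose ratio approaches one and whose running time has an exponent independent of $w$. In another direction, the refutation of the Exponential Time Hypothesis has led to exact algorithms of running time $2^{n/(\log n)^{1/2-o(1)}}$ for several vertex-ordering problems (Tan, 2026). Bounds of that form remain far above $n^{w}$ for small $w$, and none of our results relies on the hypothesis.

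Our algorithm views an interleaving of $w$ chains as a route through a $w$-dimensional grid, as is common in scheduling (see, e.g., van Bevern et al., 2016). It exploits the fact that a node never suffers from having more predecessors. As a consequence, a small box of the grid that the optimal route avoids can usually be crossed cheaply in two stages, each of which leaves one chain untouched. Whether a box can be crossed in this way is a question about fewer chains, and we answer it recursively. The boxes that fail the test then reveal where the optimal route runs.

Some of the tools have close relatives. Saks and Seshadhri (2017) used recursion over grids and chains of boxes to approximate the longest increasing subsequence, a two-dimensional problem. Our potential function is the usual one from regularity lemmas, such as the one for words (Axenovich et al., 2013). Repeatedly removing matchings is a known way to sparsify a graph (Assadi et al., 2016). The test that locates the route, and the resulting induction on the number of chains, are the new ingredients.

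We end with three simple lower bounds that delimit the results. In particular, exact optimization in the query model requires a constant fraction of the ideals in the worst case for every fixed $w$.

## 2 PRELIMINARIES

We first fix the notation for the constraints and then state the learning problems. Logarithms are natural unless a base is shown. Arithmetic operations and logarithms take unit time.

### 2.1 Precedence Constraints

A *precedence constraint graph* (PCG) is a DAG $D$ on a set $N$ of $n$ nodes. A DAG $G$ on $N$ *satisfies* $D$ if the union of $G$ and $D$ is acyclic, that is, if they have a common topological order. Let $\mathcal C$ be the set of such DAGs.

We write $\mathrm{anc}(v)$ for the proper ancestors of $v$ in $D$, and $F_v$ for the nodes other than $v$ and its descendants in $D$. In any $G\in\mathcal C$, the parents of $v$ lie in $F_v$. An *ideal* is a node set that contains the ancestors of all its members. The largest ideal inside a set $S$ is
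$$S^\circ:=\{v\in S:\mathrm{anc}(v)\subseteq S\}.$$

The path cover number $w=\mathrm{pc}(D)$ is the least number of directed paths, possibly overlapping, that cover $N$. A smallest cover can be found in polynomial time (Fulkerson, 1956). By assigning each node to one of its paths, we partition $N$ into $w$ *chains*, each linearly ordered by ancestry.

### 2.2 Bayesian Networks

Each node $v$ has a local score function $s_v\colon 2^{N\setminus\{v\}}\to\mathbb R_{\ge0}$. A DAG $G$ with parent sets $A_v$ has the score $s(G):=\prod_v s_v(A_v)$. We study the following problems.

**DAG optimization.** Output a DAG $G^*\in\mathcal C$ of maximum score.

**DAG counting.** Output $Z:=\sum_{G\in\mathcal C}s(G)$.

**DAG sampling.** Output $G\in\mathcal C$ with probability $\mu(G):=s(G)/Z$.

We assume throughout that $s_v(\emptyset)>0$, which holds for the common scores. Dividing $s_v$ by this number changes neither $G^*$ nor $\mu$, so we take $s_v(\emptyset)=1$. Then $\log s(G)$ is the gain of $G$ over the empty DAG.

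As in Harviainen and Parviainen (2025), the input lists the non-zero local scores, and there are polynomially many of them. For optimization we also consider the *query model*, where their number is unrestricted. There, a query $(v,T)$ returns a highest-scoring parent set $A\subseteq T$ of $v$ together with its score.

## 3 ROUTES THROUGH CHAINS

This section solves an abstract shortest-path problem. We apply it to Bayesian networks in Section 4.

### 3.1 Routes and Prices

Consider $L$ *tokens* arranged in $w$ disjoint chains. A *point* $x$ is a set of tokens consisting of a prefix of each chain, and $x_j$ is the length of its $j$th prefix. For points $x\subseteq y$, the *box* $B=[x,y]$ consists of the points between them. Its *tokens* are those of $y\setminus x$, and its *size* $|B|$ is their number. Chain $j$ is *active* in $B$ if $x_j<y_j$. The *dimension* of $B$ is the number of active chains. For a function $p$ on tokens, $p(\cdot)$ denotes its sum over a set of tokens or over the tokens of a box.

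Fix an integer $t\ge1$. A *step* is a box $[x,y]$ of size at most $t$. It has a *cost* $c(x,y)$, given by an oracle, with
$$0\le c(x,y)\le|y\setminus x|.$$
A *route* through $[a,b]$ is a sequence of points $a=\gamma^0\subseteq\dots\subseteq\gamma^m=b$ in which consecutive points form steps. Its cost is the sum of the costs of its steps.

We compete against routes whose steps stay affordable when other tokens are taken early. A function $p$ from the tokens of $B=[a,b]$ to $[0,1]$ is a *feasible pricing* of $B$ if there is a route $\gamma^0,\dots,\gamma^m$ through $B$, called a *witness*, such that
$$c(x,x\cup\gamma^i)\le p(\gamma^i\setminus x)\qquad\text{for all } i\ge 1\text{ and } x\in[\gamma^{i-1},b].\tag{1}$$
Taking $x=\gamma^{i-1}$ shows that the witness costs at most $p(B)$. The algorithm knows neither the pricing nor the witness.

Feasibility passes to smaller boxes in the following form.

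**Lemma 1.** *Let $p$ be a feasible pricing of $B$ with witness $\gamma$, let $Y=[x,y]$ be a box contained in $B$, and let $\gamma^i\subseteq y$. Then $Y$ has a feasible pricing $p'\ge p$ with $p'(Y)\le p(Y)+|y\setminus(x\cup\gamma^i)|$.*

*Proof.* Let $p'$ equal $p$ on $\gamma^i\setminus x$ and 1 on the other tokens of $Y$. As a witness, take $x\cup\gamma^0,\dots,x\cup\gamma^i$ and continue to $y$ one token at a time. The first $i$ steps inherit (1) from $\gamma$. The others satisfy it because no step costs more than its size. □

### 3.2 The Algorithm

Let $\eta,\alpha\in(0,1]$. We aim at an additive error of $\eta L$ and a running time proportional to $L^{1+\alpha}$. Set
$$\delta:=\frac1{\lceil17w/\eta\rceil},\qquad \beta:=\frac3{\delta^4},\qquad d:=\Big\lceil\frac{2w(w\beta+2)}{\alpha}\Big\rceil,\qquad \sigma:=\frac{4wd}{\delta},$$
$$R:=(\sigma+1)^{2w+3},\qquad K:=\lceil L^{1/d}\rceil,\qquad e_k:=17k\delta .$$
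Only $K$ depends on $L$. The recursion will have depth $d$, and $e_k$ will bound the error per token in dimension $k$.

For $h=0,\dots,d$, cut every chain into consecutive *$h$-cells* of $q_h:=tK^h$ tokens, the last of which may be shorter. Every $h$-cell with $h\ge1$ is a union of $(h-1)$-cells. An *$h$-point* is a point that is a union of $h$-cells. An *$h$-box* is a box of size at most $\sigma q_h$ whose two corners are $h$-points. The whole instance is a $d$-box.

The procedure $\mathrm{Solve}(B,h,u)$ takes an $h$-box $B$ and a counter $u\in\{0,\dots,\beta\}$. It returns a number, which is an upper bound on the cost of an associated route through $B$. In the main case $h\ge 1$, let $k$ be the dimension of $B$, and write $q:=q_{h-1}$ and $\ell:=\sigma q$. We use the following terms.

- A *piece* is an $(h-1)$-box contained in $B$. It has size at most $\ell$.
- A piece is *flat* if its dimension is less than $k$. It is *thick* if it has more than $\delta\ell$ tokens from every active chain of $B$.
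- A *guess* is a function $\lambda$ from the tokens of $B$ to $\{0,\delta,2\delta,\dots,1\}$ that is constant on each $h$-cell.

The procedure first computes a value $\mathrm{val}(Y)$ for every flat piece $Y$. A piece $[x,y]$ is then called *$\lambda$-open* if it contains an $(h-1)$-point $z$ such that $[x,z]$ and $[z,y]$ are both flat and
$$\mathrm{val}([x,z])\le\lambda([x,z])+e_{k-1}|z\setminus x|+2\delta\ell.\tag{2}$$
A piece is *$\lambda$-locked* if it is thick and not $\lambda$-open.

**Algorithm 1:** $\mathrm{Solve}(B,h,u)$

1. If $|B|=0$ or $u=\beta$, return $|B|$, with any route of single tokens.
2. If $h=0$, return the minimum cost of a route through $B$, computed by dynamic programming.
3. If $|B|\le\ell$, return $\mathrm{Solve}(B,h-1,u)$.
4. For each flat piece $Y$, set $\mathrm{val}(Y)\leftarrow\mathrm{Solve}(Y,h-1,0)$.
5. For each guess $\lambda$, perform $R$ rounds. In each round, consider the $\lambda$-locked pieces not yet chosen for this guess, and choose an inclusion-maximal family of them with pairwise disjoint token sets. Call a piece *listed* if it is chosen for some guess.
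6. For each piece $Y$ of dimension $k$, set $\mathrm{val}(Y)\leftarrow\mathrm{Solve}(Y,h-1,u)$ if $Y$ is listed, and $\mathrm{val}(Y)\leftarrow\mathrm{Solve}(Y,h-1,u+1)$ otherwise.
7. Return the least total value of a sequence of pieces $[z^0,z^1],[z^1,z^2],\dots$ leading from the lower corner of $B$ to its upper corner. The associated route is the concatenation of their routes.

By induction, the returned number is at least the cost of the associated route and at most $|B|$.

The counter $u$ records how often the recursion has left the list since the dimension last dropped. Capping it at $\beta$ keeps the recursion tree small. We next show that the cap costs little.

### 3.3 Accuracy

For a pricing $p$ of an $h$-box $B$, let $p_h(\tau)$ be the average price in the $h$-cell of the token $\tau$. Define the potential
$$\Psi_h(p,B):=\sum_{\tau}\big(1-p_h(\tau)^2\big),$$
where $\tau$ ranges over the tokens of $B$. It lies between $0$ and $|B|$, and raising prices does not increase it. For $h\ge1$, expanding the square within each $h$-cell gives
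$$V:=\sum_\tau\big(p_{h-1}(\tau)-p_h(\tau)\big)^2=\Psi_h(p,B)-\Psi_{h-1}(p,B).\tag{3}$$

**Lemma 2.** *Let $B$ be an $h$-box of dimension $k\ge1$ with a feasible pricing $p$. For all $u\in\{0,\dots,\beta\}$,*
$$\mathrm{Solve}(B,h,u)\le p(B)+\Big(e_{k-1}+15\delta+\frac{h\delta}{d}+\frac u\beta\Big)|B|+\delta\,\Psi_h(p,B).$$
*In particular, $\mathrm{Solve}(B,h,0)\le p(B)+e_k|B|$.*

*Proof.* The second bound follows from the first, and it also holds trivially for $k=0$. We prove the first by induction on $h$. It is immediate if $u=\beta$. If $h=0$, it holds because the witness costs at most $p(B)$. If $|B|\le\ell$, it follows from the induction hypothesis and (3). We may therefore assume that the call reaches line 4.

*Windows.* Let $\gamma^0,\dots,\gamma^m$ be a witness, and let $\bar\gamma^i$ be the smallest $(h-1)$-point containing $\gamma^i$. Rounding adds at most $wq$ tokens, and $wq\le\delta\ell$. Since $t\le q$, consecutive rounded points also differ by at most $wq$ tokens.

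Follow the rounded points and make a cut whenever at least $\ell/3$ tokens have been added since the previous cut. Merge a final shorter part with the part before it. This gives a sequence of pieces across $B$, which we call *windows*. Each has size between $\ell/3$ and $\ell$, so there are at most $3|B|/\ell$ of them.

Suppose that $Y=[x,y]$ is a piece with $y=x\cup\bar\gamma^i$ for some $i$. By Lemma 1, it has a feasible pricing $p'\ge p$ with $p'(Y)\le p(Y)+wq$. If such a piece is flat, the induction hypothesis yields
$$\mathrm{val}(Y)\le p(Y)+wq+e_{k-1}|Y|.\tag{4}$$

*Regular pieces.* Let $\lambda$ be the guess obtained by rounding $p_h$ up to multiples of $\delta$. From now on, "open" and "locked" refer to this guess. Call a piece *regular* if its tokens contribute at most $\delta^2\ell$ to the sum $V$. A family of pieces with disjoint token sets has at most $V/(\delta^2\ell)$ irregular members.

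By the Cauchy–Schwarz inequality, the sum of $|p_{h-1}-p_h|$ over a regular piece is at most $\delta\ell$. Also, $p(Y)=p_{h-1}(Y)$ for every piece $Y$. Hence every piece $Y$ contained in a regular piece satisfies
$$p(Y)\le\lambda(Y)+\delta\ell\qquad\text{and}\qquad\lambda(Y)\le p(Y)+2\delta\ell.\tag{5}$$

*Claim A. Every regular locked piece contains a point of the witness.*

Let $[x,y]$ be a regular piece containing no such point. We show that it is open. Take the largest $i$ with $\gamma^i\subseteq y$, and put $z:=x\cup\bar\gamma^i\subseteq y$.

Since $\gamma^i\notin[x,y]$, we have $\gamma^i_j<x_j$ for some chain $j$. This chain is active in $B$, and $z_j=x_j$. Thus $[x,z]$ is flat, and moreover $i<m$.

By the choice of $i$, we have $\gamma^{i+1}_{j'}>y_{j'}$ for some chain $j'$, which is again active in $B$. As $y_{j'}$ is not the end of the chain, it is a multiple of $q$. Since $\gamma^i_{j'}>y_{j'}-t\ge y_{j'}-q$, we get $z_{j'}=y_{j'}$. Thus $[z,y]$ is flat.

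Finally, (4) and the first inequality of (5), applied to $[x,z]$, give (2). This proves the claim.

Call a window *missed* if it is irregular, or if it is locked and not listed.

*Claim B. The missed windows have total size at most $3V/\delta^3+|B|/\sigma$.*

A piece that contains $\gamma^i$ also contains $\bar\gamma^i$. There are at most $1+w+|B|/q\le2\sigma|B|/\ell$ distinct rounded points, and each lies in at most $(\sigma+1)^{2w}$ pieces. By Claim A, the number of regular locked pieces is at most $2\sigma(\sigma+1)^{2w}|B|/\ell$.

The $R$ families chosen for $\lambda$ have no common member. Hence one of them, $\mathcal M$, has at most $2|B|/(\sigma^2\ell)$ regular members. Adding the irregular ones, we get
$$|\mathcal M|\le\frac{V}{\delta^2\ell}+\frac{2|B|}{\sigma^2\ell}.$$

An unlisted locked window was available when $\mathcal M$ was chosen. By maximality, it shares a token with a member of $\mathcal M$. On each active chain, the locked windows occupy disjoint intervals of more than $\delta\ell$ tokens. One piece therefore shares tokens with at most $1/\delta+2w\le2/\delta$ of them. Consequently, the missed windows have total size at most
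$$\frac V{\delta^2}+\frac{2\ell}{\delta}|\mathcal M|\le\frac{3V}{\delta^3}+\frac{4|B|}{\delta\sigma^2}.$$
The claim follows because $\sigma\ge4/\delta$.

*Crossing the windows.* We show that each window $W=[x,y]$ can be crossed by one or two pieces of total value at most
$$p(W)+wq+\Big(e_{k-1}+15\delta+\frac{(h-1)\delta}d+\frac{u+\chi_W}\beta\Big)|W|+\delta\,\Psi_{h-1}(p,W),\tag{6}$$
where $\chi_W$ is 1 if $W$ is missed and 0 otherwise.

First, every window is open or locked. Indeed, suppose that $W$ has at most $\delta\ell$ tokens from some active chain of $B$. Since $|W|\ge\ell/3>\delta\ell$, we have $k\ge2$. Let $z$ be $x$ together with those tokens. Both $[x,z]$ and $[z,y]$ are flat, and $\mathrm{val}([x,z])\le\delta\ell$, so $W$ is open.

Suppose that $W$ is regular and open, with $z$ as in (2). Apply (2) and (5) to $[x,z]$, and (4) to $[z,y]$. The two pieces have total value at most
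$$p(W)+wq+e_{k-1}|W|+4\delta\ell.$$
This is within (6), because $\ell\le3|W|$.

Every other window is listed or missed, and we use it as a single piece. If it is flat, then (4) implies (6). Otherwise its value was computed with a counter of at most $u+\chi_W$. We apply the induction hypothesis to the pricing $p'$ from Lemma 1. Since $p'(W)\le p(W)+wq$ and $\Psi_{h-1}(p',W)\le\Psi_{h-1}(p,W)$, we again obtain (6).

Line 7 returns at most the sum of (6) over all windows. The terms $wq$ add up to at most $3w|B|/\sigma$. By Claim B, the terms $\chi_W|W|/\beta$ add up to at most $\delta V+|B|/\sigma$. Together they contribute at most
$$\delta V+\frac{4w}{\sigma}|B|=\delta V+\frac\delta d|B|.$$
The potentials add up to $\delta\Psi_{h-1}(p,B)$, which equals $\delta\Psi_h(p,B)-\delta V$ by (3). The terms $\delta V$ cancel, and the lemma follows. □

### 3.4 Running Time

**Lemma 3.** *On the whole instance, $\mathrm{Solve}(\cdot,d,0)$ uses at most $t^{2w}\,2^{\mathrm{poly}(w/(\alpha\eta))}L^{1+\alpha}$ operations and oracle calls.*

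*Proof.* A call has at most $M:=(\sigma K+1)^{2w}$ pieces. An $h$-box has at most $\sigma+w$ $h$-cells, so there are at most $(1+1/\delta)^{\sigma+w}$ guesses. A family chosen on line 5 has at most $K/\delta$ members, because they are thick and $|B|\le K\ell$. Thus at most $\Lambda K$ pieces are listed, where
$$\Lambda:=(1+1/\delta)^{\sigma+w}R/\delta .$$

Say that a recursive call is *ordinary* if it is made on line 3 or for a listed piece, and *exceptional* otherwise. Each call has at most $\Lambda K$ ordinary and $M$ exceptional children. An ordinary call preserves the dimension and the counter. An exceptional call either lowers the dimension or increments the counter. Along a branch of the recursion, at most $\beta$ exceptional calls are therefore made from boxes of any one dimension, and at most $w\beta$ in total. Summing over the depth and over the positions of the exceptional calls, the number of calls is at most
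$$(d+1)\,2^d(\Lambda K)^d M^{w\beta}.$$

Apart from its children, a call with $h\ge 1$ takes $\mathrm{poly}(w,\sigma)\Lambda M^2$ operations. A call with $h=0$ takes $\mathrm{poly}(w)(\sigma t+1)^{2w}$ operations and oracle calls. The final route is recovered from stored pointers.

Since $K\le2L^{1/d}$, we have $K^d\le2^dL$. By the choice of $d$, we also have $M^{w\beta+2}\le(4\sigma)^{2w(w\beta+2)}L^\alpha$. Apart from $t^{2w}$ and these powers of $L$, all factors have logarithms polynomial in $w/(\alpha\eta)$. □

Since $e_w\le\eta$, Lemmas 2 and 3 combine into the result of this section.

**Theorem 4.** *Given $w$ chains with $L$ tokens, a cost oracle for steps of size at most $t$, and $\eta,\alpha\in(0,1]$, one can deterministically find a route through the whole instance $B$ whose cost is at most $p(B)+\eta L$ for every feasible pricing $p$. The number of operations and oracle calls is at most $t^{2w}\,2^{\mathrm{poly}(w/(\alpha\eta))}L^{1+\alpha}$.*

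## 4 FIXED-PARAMETER APPROXIMATION

Two issues separate Theorem 4 from structure learning. A route ignores the constraints between different chains, and the nodes may have very different weights. We handle both for optimization and counting at once.

### 4.1 From Networks to Routes

For a node $v$ and a set $S\subseteq N$, let
$$T_v(S):=\mathrm{anc}(v)\cup(S^\circ\cap F_v).$$
This set grows with $S$, from $\mathrm{anc}(v)$ to $F_v$. Moreover, $T_v(S\cup\{v\})=T_v(S)$.

Let $S$ and $U$ be disjoint. An assignment of parent sets $(A_v)_{v\in U}$ is *admissible after $S$* if $A_v\subseteq T_v(S\cup U)$ for all $v\in U$ and adding its edges to $D$ creates no cycle. For $U=\{v\}$, this just means that $A_v\subseteq T_v(S)$.

An ordered partition $U_1,\dots,U_m$ of $N$ will be called a *bucket sequence*, and we write $U_{1:i}:=U_1\cup\dots\cup U_i$. A bucket sequence need not respect $D$.

**Lemma 5.** *Choose for each bucket $U_i$ an assignment that is admissible after $U_{1:i-1}$. The resulting graph satisfies $D$.*

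*Proof.* Let $\mathrm{last}(v)$ be the largest $i$ such that $U_i$ meets $\mathrm{anc}(v)\cup\{v\}$. Consider an edge $u\to v$ in the union of the graph and $D$. If $u\in\mathrm{anc}(v)$, then $\mathrm{last}(u)\le\mathrm{last}(v)$. Otherwise $u\in(U_{1:i})^\circ$, where $v\in U_i$, and so $\mathrm{last}(u)\le i\le\mathrm{last}(v)$.

On a cycle, $\mathrm{last}$ would have a constant value $i$, and all edges of the second kind would enter $U_i$. Replacing the other edges by paths of $D$ would contradict the admissibility of the assignment for $U_i$. □

Let $\bigoplus$ denote the maximum in optimization and the sum in counting. Define
$$\hat s_v(T):=\bigoplus_{A\subseteq T}s_v(A),\qquad Z^{\oplus}:=\bigoplus_{G\in\mathcal C}s(G),\qquad Z^{+}:=\prod_{v}\hat s_v(F_v).$$
The *range* of a node and the total range are
$$r_v:=\log\frac{\hat s_v(F_v)}{\hat s_v(\mathrm{anc}(v))}\ge0,\qquad r:=\sum_v r_v .$$

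**Lemma 6.** *We have $r\le w\log Z^{\oplus}$.*

*Proof.* Fix a chain $C$. Let each $v\in C$ take any parent set in $F_v$, and let each other node $v$ take any parent set in $\mathrm{anc}(v)$. Consider the number of nodes of $C$ in $\mathrm{anc}(u)\cup\{u\}$ as a function of $u$. It does not decrease along an edge from an ancestor, and it strictly increases along any other chosen edge. Hence all these graphs satisfy $D$.

Since $\hat s_v(\mathrm{anc}(v))\ge1$ for all $v$, it follows that $\log Z^\oplus\ge\sum_{v\in C}r_v$. Summing over the chains completes the proof. □

Given a unit $\rho>0$, replace each node $v$ in its chain by $m_v:=\max\{1,\lceil r_v/\rho\rceil\}$ consecutive tokens. Then
$$\rho L\le\rho n+r.\tag{7}$$
For a point $x$, let $S(x)$ be the set of nodes all of whose tokens are in $x$. The step that adds one token of $v$ to $x$ gets the cost
$$\frac1{\rho\, m_v}\log\frac{\hat s_v(F_v)}{\hat s_v\big(T_v(S(x))\big)}.\tag{8}$$
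This cost lies in $[0,1]$ and does not increase as $x$ grows. In particular, suppose that a route adds the tokens of $v$ one at a time, and that $S$ is the set of nodes completed before $v$. Then
$$\log\frac{\hat s_v(F_v)}{\hat s_v(T_v(S))}\le\rho\cdot(\text{total cost of the tokens of }v),\tag{9}$$
with equality if the route adds these tokens consecutively.

### 4.2 Optimization

Here $Z^\oplus=s(G^*)$. If $r=0$, it is optimal to give each node its best parent set in $\mathrm{anc}(v)$. Otherwise let $\rho:=r/n$ and $t:=1$.

Take a common topological order of $G^*$ and $D$, and consider the route that adds the tokens node by node in this order. Price each token at its cost on this route. Because (8) does not increase with $x$, the pricing $p$ satisfies (1). The predecessors $S$ of a node $v$ in the order form an ideal inside $F_v$, so $T_v(S)$ contains the parents of $v$ in $G^*$. By the equality case of (9), the total price is at most $\rho^{-1}\log(Z^+/s(G^*))$.

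Now apply Theorem 4 with $\eta:=\varepsilon/(2w)$, and order the nodes by the times at which the returned route completes them. Give each node $v$ its best parent set in $T_v(S)$, where $S$ is the set of earlier nodes. The resulting DAG $G$ satisfies $D$ by Lemma 5. By (9),
$$\log\frac{Z^+}{s(G)}\le\log\frac{Z^+}{s(G^*)}+\eta\rho L .$$
By (7) and Lemma 6, the last term is at most $2\eta r\le\varepsilon\log s(G^*)$. The ranges take $2n$ queries to compute, each cost takes one more, and $L\le2n$. We have proved our main result.

**Theorem 7.** *Let $D$ be a PCG with $\mathrm{pc}(D)=w$, let $s_v(\emptyset)=1$ for all $v$, and let $\varepsilon,\alpha\in(0,1]$. A DAG $G$ that satisfies $D$ and has*
$$\log s(G)\ge(1-\varepsilon)\log s(G^*)$$
*can be found deterministically with $2^{\mathrm{poly}(w/(\alpha\varepsilon))}n^{1+\alpha}$ queries. If polynomially many local scores are non-zero, it can be found in time $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$.*

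Note that for fixed $\varepsilon$, the running time stays polynomial even when $w$ grows as a small power of $\log n$. The number of ideals can then be superpolynomial.

### 4.3 Counting and Sampling

Now $Z^\oplus=Z$. A single node order may cover too little of the total score, so we let a step contain several nodes. Define
$$Z(U\mid S):=\sum\prod_{v\in U}s_v(A_v),$$
where the sum is over the assignments that are admissible after $S$. The *weight* of a bucket sequence is $\prod_iZ(U_i\mid U_{1:i-1})$. By Lemma 5, it is the total score of a subfamily of $\mathcal C$.

The quantity $Z(U\mid S)$ can be computed in time $2^{|U|^2}n^{O(1)}$. Let the *type* of a parent set $A$ be the set of nodes of $U$ that belong to $A$ or are ancestors in $D$ of a member of $A$. An assignment creates a cycle with $D$ exactly when the types, read as parent sets on $U$, contain a cycle. It thus suffices to sum each node's scores by type and enumerate the acyclic combinations of types.

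Set
$$\theta:=\frac{\varepsilon}{2w},\qquad t:=\big\lceil(2w/\theta)^2\big\rceil,\qquad\rho:=t+\frac rn .$$
If $n\le t$, we use the single bucket $N$, whose weight is exactly $Z$. Assume from now on that $n>t$.

Call $v$ *light* if $r_v\le\rho$, and *heavy* otherwise. A light node has one token, with which we identify it. A step that adds a set $U$ of light nodes to $x$ gets the cost
$$\frac1\rho\log\frac{\prod_{v\in U}\hat s_v(F_v)}{Z(U\mid S(x))}.\tag{10}$$
This agrees with (8) when $|U|=1$. It lies between $0$ and $|U|$, because all assignments with $A_v\subseteq\mathrm{anc}(v)$ are admissible. A single token of a heavy node costs (8). Every remaining step costs its size.

To price a bucket, we divide its log-weight among its nodes by the chain rule of entropy. This is an instance of the greedy construction for submodular functions (Edmonds, 1970). We also use Gibbs' inequality. For positive weights $f$ on a finite set, every random element $X$ of the set satisfies $\mathbb E\log f(X)+\mathrm H(X)\le\log\sum f$, with equality when $X$ is distributed proportionally to $f$.

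**Lemma 8.** *There is a feasible pricing of total price at most $\rho^{-1}\big(\log(Z^+/Z)+\theta(n+r)\big)$.*

*Proof.* For each $G\in\mathcal C$, take a common topological order of $G$ and $D$ and cut it into buckets as follows. Each heavy node forms its own bucket. Each maximal run of light nodes is cut into buckets of size $t$ and at most one smaller bucket. The parent sets of $G$ are admissible for this sequence.

There are at most $r/t$ heavy nodes, so there are at most $n/t+2r/t+1\le2(n+r)/t$ buckets. A sequence is determined by how many nodes each bucket takes from each chain. As $\log(t+1)\le\sqrt t$, the number of sequences that arise is at most
$$(t+1)^{2w(n+r)/t}\le e^{\theta(n+r)}.$$
One of them thus has weight at least $Ze^{-\theta(n+r)}$.

Our witness follows this sequence. It adds a light bucket in one step and a heavy node token by token. The tokens of heavy nodes are priced at their costs on the witness, which gives (1) as in Section 4.2.

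Consider a light bucket $U$ preceded by the nodes $S$. Draw an admissible assignment $(A_v)_{v\in U}$ with probability proportional to its score. Order $U$ arbitrarily, and put
$$\pi_v:=\mathbb E\log s_v(A_v)+\mathrm H\big(A_v\mid (A_u)_{u\in U,\,u<v}\big),\qquad p(v):=\frac{\log\hat s_v(F_v)-\pi_v}{\rho}.$$
By the chain rule, $\sum_{v\in U}\pi_v=\log Z(U\mid S)$. Together with the equality case of (9), this gives the claimed total price.

We check that $0\le p(v)\le1$. Dropping the conditioning and applying Gibbs' inequality shows that $\pi_v\le\log\hat s_v(F_v)$. Conversely, conditioning on all the other parent sets of $U$ can only lower the entropy. Given them, $A_v$ is distributed proportionally to $s_v$ on a family that includes all subsets of $\mathrm{anc}(v)$. Hence $\pi_v\ge\log\hat s_v(\mathrm{anc}(v))$, and $p(v)\le r_v/\rho\le1$.

It remains to verify (1) for this step. Let $x$ contain all tokens of $S$, and let $U':=U\setminus S(x)$. Since $S(x)\cup U'\supseteq S\cup U$, the restriction of our random assignment to $U'$ is admissible after $S(x)$. Therefore
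$$\log Z(U'\mid S(x))\ge\sum_{v\in U'}\mathbb E\log s_v(A_v)+\mathrm H\big((A_v)_{v\in U'}\big)\ge\sum_{v\in U'}\pi_v,$$
where the last inequality holds because conditioning does not increase entropy. By (10), adding $U'$ to $x$ costs at most $p(U')$. □

Apply Theorem 4 with $\eta:=\theta/t$ and $\alpha:=1$. If a step of the returned route contains a heavy token together with other tokens, split it into single tokens. This does not increase the cost. The non-empty sets of nodes completed by the steps now form a bucket sequence. Let $Z'\le Z$ be its weight.

By (9), (10), and Lemma 8,
$$\log\frac{Z^+}{Z'}\le\log\frac{Z^+}{Z}+\theta(n+r)+\eta\rho L .$$
By (7), we have $\rho L\le tn+2r\le t(n+r)$. Hence $\log(Z/Z')\le2\theta(n+r)$, and Lemma 6 gives the following.

**Theorem 9.** *Let $D$ be a PCG with $\mathrm{pc}(D)=w$, and let $\varepsilon\in(0,1]$. Suppose that $s_v(\emptyset)=1$ for all $v$ and that polynomially many local scores are non-zero. In deterministic time $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$, one can compute a number $Z'$ with*
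$$0\le\log Z-\log Z'\le\varepsilon(n+\log Z).$$

The same bucket sequence provides a sampler. Independently for each bucket, we draw a combination of types by binary search in a precomputed table, and then draw a parent set of the chosen type for each node. The resulting distribution $\mu'$ is supported on $\mathcal C$ and equals $s(G)/Z'$ on its support. Its divergence from $\mu$ is therefore exactly $\log(Z/Z')$.

**Theorem 10.** *Under the assumptions of Theorem 9, after preprocessing time $2^{\mathrm{poly}(w/\varepsilon)}n^{O(1)}$, one can sample in time $n^{O(1)}$ from a distribution $\mu'$ on $\mathcal C$ with $\mathrm{KL}(\mu'\,\Vert\,\mu)\le\varepsilon(n+\log Z)$.*

These are guarantees of the kind sought in variational inference. They do not imply a small relative error in $Z$ or a small total variation distance.

### 4.4 Limits of the Results

Three short constructions, given in the Supplement, show what cannot be improved. The first is unconditional.

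**Proposition 11.** *Let $D$ consist of $k$ disjoint paths of $m$ nodes and one isolated node, and let $0\le\varepsilon<1/(m+1)$. In the query model, every deterministic algorithm with the guarantee of Theorem 7 makes at least $((m+1)/8)^k-2$ queries on some instance.*

This PCG has $2(m+1)^k$ ideals. For fixed $k$, an exact query algorithm must therefore spend a constant fraction of that number. Taking $m=15$ shows that an exponential dependence on $w$ is necessary for every $\varepsilon<1/16$.

With explicitly listed scores, exact optimization is hard in the sense conjectured by Harviainen and Parviainen (2025).

**Proposition 12.** *DAG optimization with a PCG $D$ is W[1]-hard when parameterized by $\mathrm{pc}(D)$.*

Finally, Theorem 7 has no analogue for *negative ancestral constraints* unless P = NP. There, an edge $u\to v$ of the constraint graph only forbids $v$ from being an ancestor of $u$.

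**Proposition 13.** *For some $\varepsilon>0$, attaining $1-\varepsilon$ times the optimal log-score under negative ancestral constraints is NP-hard, even if the constraint graph is transitive and has path cover number at most 4.*

## 5 CONCLUDING REMARKS

We showed that precedence constraints of small path cover number allow near-optimal structure learning in fixed-parameter time, provided that empty parent sets have positive scores. For fixed parameters, an almost linear number of score lookups replaces the enumeration of ideals. The same method approximates the total score and the posterior on the logarithmic scale. Theorem 4 makes no reference to Bayesian networks, so it may also serve other sequencing problems in which having more predecessors never hurts.

The polynomial in the exponent of our running time has a high degree, and the algorithm is not practical as stated. Proposition 11 leaves room for a bound of the form $(1/\varepsilon)^{O(w)}n^{O(1)}$, and it would be interesting to know whether this is attainable. Another question is whether the term $\varepsilon n$ can be removed from Theorems 9 and 10. We have also left aside positive ancestral constraints, which demand directed paths and thus do not fit the monotonicity in (1).

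# Supplementary Materials

In all three constructions, empty parent sets have score 1 and unspecified parent sets have score 0.

## A PROOF OF PROPOSITION 11

*Proof.* Let $o$ be the isolated node, and give every path node the score 2 for the parent set $\{o\}$. Let $\mathcal P$ be the family of the $(m+1)^k$ unions of prefixes of the paths. In the *plain* instance, $s_o(A)=2^{|A|}$ for all $A\in\mathcal P$. For each $X\in\mathcal P$ with $|X|\ge k$, define another instance by
$$\log_2 s_o(A)=|A|+\max\{0,\;k-|A\triangle X|\},\qquad A\in\mathcal P .$$

In all these instances, $s_o$ is non-decreasing on $\mathcal P$. A query $(o,T)$ may therefore be answered with the largest member of $\mathcal P$ inside $T$.

Run the algorithm on the plain instance, and suppose that it makes $Q$ queries. Collect the sets returned for $o$, the parent set of $o$ in the output, and the empty set. Each of these is at distance less than $k$ from at most $2^k\binom{2k}k\le8^k$ members of $\mathcal P$. If $(Q+2)8^k<(m+1)^k$, then some $X\in\mathcal P$ is at distance at least $k$ from all of them. The algorithm behaves identically on the instance of $X$.

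No parent of $o$ can have $o$ as its own parent, so the output has score at most $2^{km}$ in that instance. On the other hand, we may give $o$ the parents $X$ and make $o$ the parent of all other path nodes. This DAG satisfies $D$ and has score $2^{k(m+1)}$. Since $km<(1-\varepsilon)k(m+1)$, the guarantee fails. □

## B PROOF OF PROPOSITION 12

*Proof.* We reduce from Multicolored Clique, which is W[1]-hard in the number $k$ of colors (Fellows et al., 2009). We may assume that $k\ge2$ and that color $i$ has the vertices $(i,1),\dots,(i,m)$, where $m\ge2$.

For each color $i$, the PCG has two paths $a_{i,1}\to\dots\to a_{i,m}$ and $b_{i,1}\to\dots\to b_{i,m}$. One further path visits a node $g_{ij}$ for each pair $i<j$ and ends in a node $o$. The path cover number is $2k+1$.

Each $a$-node and $b$-node has score 2 for the parent set $\{o\}$. For every edge between $(i,x)$ and $(j,y)$, the node $g_{ij}$ has score $2^{2km}$ for the parent set
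$$\{a_{i,x},\ b_{i,m+1-x},\ a_{j,y},\ b_{j,m+1-y}\}.$$
We claim that a multicolored clique exists if and only if some $G\in\mathcal C$ has
$$\log_2 s(G)\ge2km\binom k2+k(m-1).$$

Given a clique with vertices $(i,x_i)$, let each $g_{ij}$ select the corresponding edge. For each color $i$, give the parent $o$ to the $m-1$ nodes that follow $a_{i,x_i}$ or $b_{i,m+1-x_i}$ on their paths. This DAG satisfies the PCG and meets the bound.

Conversely, a DAG meeting the bound must select an edge at every $g_{ij}$, since the $a$-nodes and $b$-nodes contribute at most $2km$. Let $x_i^+$ and $x_i^-$ be the largest and smallest indices selected for color $i$. Then $x_i^++(m+1-x_i^-)$ nodes of this color precede $o$ in the union of $G$ and $D$. Hence at most $m-1-(x_i^+-x_i^-)$ nodes of the color have the parent $o$. The bound forces $x_i^+=x_i^-$ for all $i$, so the selected edges form a clique. □

## C PROOF OF PROPOSITION 13

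*Proof.* For some $\varepsilon>0$, it is NP-hard to approximate the maximum independent set of a cubic graph within a factor of $1-\varepsilon$ (Alimonti and Kann, 2000). Given such a graph, color it properly with at most four colors. Let the constraint graph consist of one transitively closed chain on each color class. Give each vertex the score 2 for the parent set consisting of its three neighbors.

In a DAG of positive score, the vertices with non-empty parent sets are independent, since two adjacent ones would form a cycle. Their number is $\log_2 s(G)$.

Conversely, every independent set gives such a DAG. It has no directed path of two edges, and each of its edges joins different colors. No vertex is thus an ancestor of another vertex of its color, and all the negative constraints hold. The two optimization problems therefore have the same solutions and objective values. □
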